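# Semiparametric efficiency and robustness from a fixed dual representation of phi divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimation in semiparametric models usually rests on a window, a sieve or a regularization parameter that changes with the sample size, and on a construction special to each model. We show that one minimum φ-divergence criterion, which does not depend on the sample size, is enough for a large class of models. The model is described by a smooth constraint with values in a Hilbert space, possibly nonlinear in the distribution, and the dual variable is penalized by the cube of its norm. The estimator attains the information bound of the constraint, even when the information is infinite. No density or score is estimated, and no smoothness of the efficient score is assumed. We also determine the price of efficiency. With a fraction ε of outliers, the error can be made of order $n^{-1/2}+\omega(\varepsilon)$ for any ω such that $\omega(\varepsilon)/\varepsilon\to\infty$, and in general not for $\omega(\varepsilon)=\varepsilon$. The results are applied to symmetric location, regression with unknown errors, independent component analysis, copulas with unknown margins and nonparametric contamination. In a second part, we prove that the transparent kernels of Basu and Lindsay do not exist for a simple mixture.

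## Introduction

Maximum likelihood is efficient in regular parametric models, but a few outliers can ruin it. When the model also contains an unknown density, the likelihood is often of no use at all. Divergences offer an alternative. For a convex function φ and $Q\ll P$, set
$$D_\varphi(Q,P)=\int\varphi\Big(\frac{dQ}{dP}\Big)dP,$$
and set $D_\varphi(Q,P)=\infty$ otherwise. Throughout, $\varphi:[0,\infty)\to[0,\infty]$ is closed, convex and $C^3$ near 1, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. All Cressie–Read functions qualify.

A continuous model is not absolutely continuous with respect to the empirical measure $P_n$, so $P_n$ cannot be used directly. Beran (1977) smooths $P_n$. Basu and Lindsay (1994) also smooth the model, and keep full efficiency at a fixed window if the kernel is *transparent*. Broniatowski and Keziou (2006) and Liese and Vajda (2006) avoid smoothing through the dual representation
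$$D_\varphi(Q,P)=\sup_f\Big\{\int f\,dQ-\int\varphi^*(f)\,dP\Big\},\tag{1}$$
where $\varphi^*$ is the convex conjugate. Al Mohamad (2015) argued that their estimator is no more robust than maximum likelihood, and repaired it by building $f$ from a kernel density estimate. He left open the choice of the window, the loss of efficiency, the multivariate case and the search for a substitute for transparency. His second proposal requires a parametric family for the contaminating law.

These difficulties are greater in semiparametric models. Stein (1956) suggested that a center of symmetry can be estimated as precisely as if the density were known. Stone (1975) and Beran (1978) achieved this with vanishing windows, and Laha (2021) used log-concavity instead. Separate constructions, with their own smoothing sequences, exist for regression (Bickel, 1982), independent components (Chen and Bickel, 2006) and copulas (Chen, Fan and Tsyrennikov, 2006).

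We give one estimator for all these models. It is a fixed functional of $P_n$, and it has three properties.

- It is efficient, both for the parameter and for the distribution (Theorem 5).
- Its criterion gives chi-square confidence regions (Theorem 7).
- Its resistance to outliers can be brought arbitrarily close to a limit that no efficient estimator with an unbounded influence function can reach (Theorem 8).

One consequence is an efficient estimator for general copula families that uses only the ranks. To our knowledge, none was available at this level of generality.

Section 1 recalls earlier work on constrained models and defines the estimator. Section 2 contains the asymptotic theory, and Section 3 the applications. Section 4 shows that transparent kernels need not exist. Section 5 discusses the scope of the results.

## 1 The dual representation under constraints

### 1.1 The existing approaches

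We write $Pf=\int f\,dP$. Let $\mathbb H$ be a real separable Hilbert space and $\Theta\subset\mathbb R^k$. The model is the set of distributions $P$ such that
$$\Gamma(\theta,P)=0\quad\text{for some }\theta\in\Theta,$$
where Γ takes values in $\mathbb H$. For instance, $P$ is symmetric about θ if and only if the function $\zeta\mapsto\int\sin(\zeta(x-\theta))\,dP(x)$ vanishes. Independence is a constraint of the same kind, but is not linear in $P$.

With finitely many linear constraints, one minimizes $D_\varphi(R,P_n)$ subject to $\Gamma(\theta,R)=0$. The result is efficient (Qin and Lawless, 1994; Broniatowski and Keziou, 2012), and locally robust for the Hellinger divergence (Kitamura, Otsu and Evdokimov, 2013).

With infinitely many constraints there is usually no feasible $R$, and two remedies are known. The first keeps a number of constraints that grows with $n$ (Newey, 1988; Poirier, 2017; Peng and Schick, 2018). The second is Tikhonov regularization with a parameter tending to zero (Carrasco and Florens, 2000).

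The work closest to ours is that of Kremer et al. (2022). They treat Hilbert-valued constraints that are linear in $P$, and subtract a quadratic penalty with coefficient $\lambda_n\to0$ from the dual criterion. A quadratic penalty in (1) also appears in Glaser, Arbel and Gretton (2021). Kaji, Manresa and Pouliot (2023) obtain parametric efficiency from a growing class of dual functions.

### 1.2 Can a criterion that does not depend on $n$ be efficient?

The following argument is only a motivation. Let Σ be the covariance operator of the constraints. A quadratic penalty with a fixed coefficient λ weights them by $(\Sigma+\lambda)^{-1}$, whereas efficiency asks for $\Sigma^{-1}$. So λ must vanish. Yet it must not vanish too fast, because the dual variable $a$ has to be $o(n^{-1/4})$ for the nonlinear terms to be negligible.

The penalty $\|a\|^3/3$ acts as a quadratic one with coefficient $\|a\|$, as in the Newton method of Nesterov and Polyak (2006). We shall see that it meets both requirements, whatever the spectrum of Σ. Moreover, outliers tend to increase $\|a\|$, so the regularization strengthens when it is needed.

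### 1.3 The new estimator

A *reweighting* of the sample is a probability $R=\sum_ip_i\delta_{X_i}$, identified with its vector of weights. We put $D_\varphi(R,P_n)=n^{-1}\sum_i\varphi(np_i)$. Define
$$M_n(\theta,R)=D_\varphi(R,P_n)+\Lambda\big(\|\Gamma(\theta,R)\|\big),\tag{2}$$
where the basic choice is $\Lambda(y)=\frac23y^{3/2}$. The estimator $(\hat\theta,\hat R)$ is any measurable pair that minimizes (2) up to $o_P(1/n)$.

We allow other penalties. Let λ be continuous, concave and nondecreasing on $[0,\infty)$, and zero only at 0. Put
$$\Omega(t)=\int_0^ts\lambda(s)\,ds,\qquad \Lambda(y)=\sup_{t\ge0}\{ty-\Omega(t)\}.$$
Then $\Lambda'$ is the inverse of $t\mapsto t\lambda(t)$. The basic choice corresponds to $\lambda(t)=t$ and $\Omega(t)=t^3/3$.

**Remark 1.** If $\Gamma(\theta,R)=Rq_\theta$ is linear in $R$, convex duality gives
$$\inf_RM_n(\theta,R)=\sup_{a\in\mathbb H,\ c\in\mathbb R}\big\{c-P_n\varphi^*(c-\langle a,q_\theta\rangle)-\Omega(\|a\|)\big\}.$$
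The function $f=c-\langle a,q_\theta\rangle$ has integral $c$ under every member of the model with parameter θ. This is therefore formula (1) with the penalty Ω.

**Remark 2.** By convexity, tied observations may be given equal weights. The criterion thus depends on the data only through $P_n$, and $n$ does not appear in it.

## 2 Asymptotic properties and robustness of the new estimator

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. We write $L_2^0(P)$ for the centered functions in $L_2(P)$, and $\|\cdot\|_1$ for the total variation norm. Statements about suprema are in outer probability. Positive constants $c,C$ may change from line to line.

For reweightings $R,Q$ with weights $p_i,q_i$, let $h^2(R,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Then $\|R-Q\|_1\le2h(R,Q)$ and $D_\varphi(R,P_n)\ge c\,h^2(R,P_n)$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ gives, for Hilbert-valued $v$,
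$$\|(R-Q)v\|\le2h(R,Q)\,(Q\|v\|^2)^{1/2}+h^2(R,Q)\max_i\|v(X_i)\|.\tag{3}$$

Two sequences will be used in the analysis:
$$\tau_n=\Lambda'(n^{-1/2}),\qquad e_n=\tau_n/\sqrt n.$$
For the basic penalty, $\tau_n=n^{-1/4}$ and $e_n=n^{-3/4}$. In general $\tau_n\lambda(\tau_n)=n^{-1/2}$, and $\lambda(t)\ge\lambda(1)t$ on $[0,1]$. Hence
$$\sqrt n\,\tau_n\to\infty,\qquad\tau_n=O(n^{-1/4}),\qquad 1/n=o(e_n),\qquad\tau_ne_n=O(1/n).\tag{4}$$
For $A\ge1$, the assumptions on λ give $\sqrt A\,\Lambda'(y)\le\Lambda'(Ay)\le A\Lambda'(y)$, and so $y\Lambda'(y)/2\le\Lambda(y)\le y\Lambda'(y)$. Therefore, for random $y_n\ge0$,
$$y_n=o_P(n^{-1/2})\iff\Lambda'(y_n)=o_P(\tau_n)\iff\Lambda(y_n)=o_P(e_n).\tag{5}$$
The same holds with $O_P$.

### 2.1 Linear constraints without a parameter

Let $g$ be a bounded measurable $\mathbb H$-valued function with $Pg=0$. Put $\xi_n=P_ng$ and $\Sigma=P(g\otimes g)$. Let Π be the orthogonal projection of $L_2(P)$ onto the closure of $\{\langle a,g\rangle:a\in\mathbb H\}$.

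The function
$$a\mapsto\langle a,\xi_n\rangle-\tfrac12\langle a,\Sigma a\rangle-\Omega(\|a\|)$$
has a unique maximizer $a_n$. Denote its maximum by $\Psi_n$, and put $f_n=\langle a_n,g\rangle$ and $t=\|a_n\|$. The first-order condition gives
$$\xi_n=\Sigma a_n+\lambda(t)a_n,\qquad\Psi_n=\tfrac12Pf_n^2+\Lambda(t\lambda(t)).\tag{6}$$

**Lemma 3.**

(i) *We have $\Psi_n=o_P(e_n)$, $Pf_n^2=o_P(e_n)$, $t=o_P(\tau_n)$ and $t\lambda(t)=o_P(n^{-1/2})$.*

(ii) *For every $v\in L_2(P)$, we have $P(vf_n)=P_n\Pi v+o_P(n^{-1/2})$.*

**Proof.** We may assume $\Sigma\ne0$.

(i) Fix $\eta\in(0,1)$ and write $\xi_n=\xi'+\xi''$. Here ξ′ is the projection on finitely many eigenvectors of Σ with positive eigenvalues. As Σ has finite trace, they can be chosen so that $nE\|\xi''\|^2\le\eta^3$. Maximizing the two parts separately,
$$\Psi_n\le\tfrac12\langle\xi',\Sigma^{-1}\xi'\rangle+\Lambda(\|\xi''\|).$$
The first term is $O_P(1/n)$. The second is at most $\eta e_n$ with probability at least $1-\eta$. Thus $\Psi_n=o_P(e_n)$. The other claims follow from (5) and (6).

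(ii) If $v=\langle\alpha,g\rangle$, then $P(vf_n)=\langle\alpha,\Sigma a_n\rangle=P_nv-\lambda(t)\langle\alpha,a_n\rangle$, and (i) applies. The extension to general $v$ needs an argument, because $nPf_n^2$ is usually unbounded. We show that $f_n$ is within $O_P(n^{-1/2})$ of a linear statistic.

*Step 1: a deterministic regularization parameter.* Let $t_n>0$ solve
$$nt_n^2=\operatorname{tr}\big[\Sigma(\Sigma+\lambda(t_n))^{-2}\big].$$
A solution exists since the right side is positive, continuous and nonincreasing in $t_n$. Put $\lambda_n=\lambda(t_n)$. The right side is bounded below when $t_n\le1$, so $\lambda_n\ge cn^{-1/2}$.

Let $z=(\Sigma+\lambda_n)^{-1}\xi_n$ and $r=\|z\|$, so that $Er^2=t_n^2$. The vector $z$ is the average of $n$ i.i.d. centered vectors $Y_i$ with $\|Y_i\|\le C/\lambda_n$. Their covariance $V$ has trace $nt_n^2$ and operator norm at most $1/\lambda_n$. Hence
$$\operatorname{Var}(r^2)\le\frac{E\|Y_1\|^4}{n^3}+\frac{2\operatorname{tr}V^2}{n^2}\le\frac{Ct_n^2}{n^2\lambda_n^2}+\frac{2t_n^2}{n\lambda_n}\le\frac{Ct_n^2}{n\lambda_n}.$$
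Since $|r-t_n|\le|r^2-t_n^2|/t_n$, we obtain $\lambda_n(r-t_n)^2=O_P(1/n)$.

*Step 2: comparison.* By (6), $\Sigma(a_n-z)=\lambda_nz-\lambda(t)a_n$. Take the inner product with $a_n-z$ and use $\langle a_n,z\rangle\le tr$:
$$P(f_n-\langle z,g\rangle)^2\le(r-t)\big(t\lambda(t)-r\lambda_n\big)\le r(r-t)\big(\lambda(t)-\lambda_n\big).$$
By monotonicity and concavity, $\lambda(t)-\lambda_n=\kappa(t-t_n)$ with $0\le\kappa\le\lambda_n/t_n$. Also $(r-t)(t-t_n)\le(r-t_n)^2$. Therefore
$$P(f_n-\langle z,g\rangle)^2\le\frac r{t_n}\,\lambda_n(r-t_n)^2=O_P(1/n).\tag{7}$$

*Step 3: approximation.* Define $B:L_2(P)\to\mathbb H$ by $Bv=P(vg)$, so that $\Sigma=BB^*$. Then
$$P(v\langle z,g\rangle)=P_n\big[B^*(BB^*+\lambda_n)^{-1}Bv\big].$$
The operator in brackets is a contraction with values in $L_2^0(P)$. So this variable has second moment at most $Pv^2/n$. Together with (7), this shows that $\sqrt n\{P(vf_n)-P_n\Pi v\}$ is bounded in probability, with bounds common to all $v$ such that $Pv^2\le1$.

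This expression is linear in $v$ and vanishes on the kernel of Π. It tends to zero on a dense subset of the range of Π. It therefore tends to zero for every $v$. ∎

We now return to the divergence. Put
$$L(R)=D_\varphi(R,P_n)+\Lambda(\|Rg\|).$$
Let $R^\circ$ have weights $p_i^\circ=\{1-f_n(X_i)+P_nf_n\}/n$. Since $\sup|f_n|\le Ct=o_P(\tau_n)$, they lie in $[1/(2n),2/n]$ with probability tending to one.

**Lemma 4.**

(i) $L(R^\circ)\le\Psi_n+o_P(1/n)$.

(ii) *Uniformly over reweightings, $L(R)\ge\Psi_n+c\,h^2(R,R^\circ)-o_P(1/n)$.*

(iii) *For every $v\in L_2(P)$, $R^\circ v=P_n(v-\Pi v)+o_P(n^{-1/2})$.*

**Proof.** The operator $\hat\Sigma=P_n(g\otimes g)$ satisfies $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$. By (4) and Lemma 3(i),
$$P_nf_n=o_P(e_n),\qquad P_nf_n^2=Pf_n^2+o_P(1/n),\qquad\sup|f_n|\cdot P_nf_n^2=o_P(1/n).\tag{8}$$

(i) Taylor's formula and (8) give $D_\varphi(R^\circ,P_n)\le\frac12Pf_n^2+o_P(1/n)$. Moreover,
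$$R^\circ g=\xi_n-\hat\Sigma a_n+(P_nf_n)\xi_n=\lambda(t)a_n+o_P(e_n).$$
By (5), $\Lambda(\|R^\circ g\|)=\Lambda(t\lambda(t))+o_P(\tau_ne_n)$. Now use (4) and (6).

(ii) Let $\beta(x,y)=\varphi(x)+\varphi^*(y)-xy\ge0$. Since $\Lambda(\|Rg\|)\ge Rf_n-\Omega(t)$,
$$L(R)\ge-P_n\varphi^*(-f_n)-\Omega(t)+\frac1n\sum_i\beta\big(np_i,-f_n(X_i)\big).$$
We have $\varphi^*(y)=y+y^2/2+O(|y|^3)$ near 0. By (8), the first two terms add up to $\Psi_n+o_P(1/n)$.

For small $y$, the convex function $\beta(\cdot,y)$ vanishes at $x_y=(\varphi')^{-1}(y)=1+y+O(y^2)$. Its second derivative is at least $1/2$ on a fixed neighborhood of 1. Hence
$$\beta(x,y)\ge c\min\{|x-x_y|,|x-x_y|^2\}\ge c(\sqrt x-\sqrt{x_y})^2.$$
For $y=-f_n(X_i)$ we have $|x_y-np_i^\circ|\le Ct^2+|P_nf_n|=o_P(n^{-1/2})$, uniformly in $i$. This proves (ii).

(iii) Write $R^\circ v=P_nv-P(vf_n)-\langle a_n,(P_n-P)(vg)\rangle+P_nf_n\,P_nv$. The last two terms are $o_P(n^{-1/2})$, and Lemma 3(ii) handles the second. ∎

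### 2.2 General result

Let $\theta_0$ be interior to Θ, with $\Gamma(\theta_0,P)=0$. We write $\Delta=\theta-\theta_0$.

**Theorem 5.** *Assume that:*

1. *there is a constant $K$ such that $\|\Gamma(\theta,Q)-\Gamma(\theta,Q')\|\le K\|Q-Q'\|_1$ for all θ and all distributions $Q,Q'$;*
2. *$\inf_{|\Delta|\ge\eta}\|\Gamma(\theta,P)\|>0$ for every $\eta>0$, and $\sup_\theta\|\Gamma(\theta,P_n)-\Gamma(\theta,P)\|\to0$ in probability;*
3. *there are an injective linear map $J:\mathbb R^k\to\mathbb H$ and a bounded measurable $\mathbb H$-valued function $m$ with $Pm=0$ such that, uniformly over θ near $\theta_0$ and over reweightings $R$,*
$$\|\Gamma(\theta,R)-J\Delta-Rm\|\le O_P(1)\{|\Delta|^2+h^2(R,P_n)+1/n\};$$
4. *before the estimator is computed, at most $N_n=O_P(1/\tau_n)$ observations are replaced by arbitrary values, which may depend on the sample.*

*Let $\Pi_{\mathcal T}$ be the orthogonal projection onto*
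$$\mathcal T=\{s\in L_2^0(P):P(sm)\in\operatorname{range}J\}.$$
*Put $\psi_0=-(J^*J)^{-1}J^*m$ and $\psi=\Pi_{\mathcal T}\psi_0$. Then*
$$\hat\theta-\theta_0=P_n\psi+o_P(n^{-1/2}),\tag{9}$$
$$\hat Rv-Pv=P_n\Pi_{\mathcal T}v+o_P(n^{-1/2}).\tag{10}$$
*Formula (10) holds for every bounded measurable $v$, and for every $v\in L_2(P)$ if $N_n=0$.*

**Proof.** *Step 1: outliers.* In this proof, $P_n$ and $R$ refer to the clean sample. Let $R'$ carry the same weights on the observed sample, and put $\Gamma_n(\theta,R)=\Gamma(\theta,R')$. The criterion is (2) with $\Gamma_n$ in place of Γ.

Write $h=h(R,P_n)$ and $\varepsilon=N_n/n$. Since $p_i\le2/n+2(\sqrt{p_i}-n^{-1/2})^2$, we have $\|R-R'\|_1\le4(\varepsilon+h^2)$. By assumptions 1 and 3, for θ near $\theta_0$,
$$\|\Gamma_n(\theta,R)-J\Delta-Rm\|\le O_P(1)\{|\Delta|^2+h^2+\varepsilon+1/n\}.\tag{11}$$

We also have, for all θ and $R$,
$$\min(|\Delta|,1)\le O_P(1)\{\|\Gamma_n(\theta,R)\|+h+\varepsilon+n^{-1/2}\}.\tag{12}$$
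To see this, let σ be the least singular value of $J$. On the event where the factor in assumption 3 is at most $A$, there is $\eta_A>0$ such that
$$\|\Gamma(\theta,P_n)\|\ge\sigma|\Delta|/2-\|P_nm\|-A/n\qquad\text{for }|\Delta|\le\eta_A.$$
For $|\Delta|>\eta_A$, assumption 2 bounds $\|\Gamma(\theta,P_n)\|$ away from zero with probability tending to one. Assumption 1 then gives (12).

*Step 2: an upper bound.* Apply Section 2.1 to $g=m+J\psi_0$, the component of $m$ orthogonal to the range of $J$. A centered $s$ belongs to $\mathcal T$ exactly when $P(sg)=0$. Hence $v-\Pi v=Pv+\Pi_{\mathcal T}v$.

Let $\theta^\circ=\theta_0+R^\circ\psi_0$, so that $J(\theta^\circ-\theta_0)+R^\circ m=R^\circ g$. Lemmas 3 and 4, with (5), give
$$\theta^\circ-\theta_0=O_P(n^{-1/2}),\qquad h^2(R^\circ,P_n)=o_P(e_n),\qquad\|R^\circ g\|=o_P(n^{-1/2}).$$
By (4) and assumption 4, the right side of (11) is then $O_P(1/(n\tau_n))$, which is $o_P(n^{-1/2})$. By (5), the slope of Λ at the relevant arguments is $o_P(\tau_n)$. Thus
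$$M_n(\hat\theta,\hat R)\le M_n(\theta^\circ,R^\circ)+o_P(1/n)\le\Psi_n+o_P(1/n).\tag{13}$$

*Step 3: localization.* The right side of (13) is $o_P(e_n)$. So $h^2(\hat R,P_n)=o_P(e_n)$ and $\|\Gamma_n(\hat\theta,\hat R)\|=o_P(n^{-1/2})$. By (12), $|\hat\Delta|^2=o_P(e_n)$. The right side of (11) at $(\hat\theta,\hat R)$ is therefore again $O_P(1/(n\tau_n))$. In particular $J\hat\Delta+\hat Rm=o_P(n^{-1/2})$, which implies
$$\hat\Delta=\hat R\psi_0+o_P(n^{-1/2}).\tag{14}$$

*Step 4: conclusion.* We have $\|\hat Rg\|\le\|J\hat\Delta+\hat Rm\|$. The same bound on the slope of Λ gives $L(\hat R)\le M_n(\hat\theta,\hat R)+o_P(1/n)$. Comparing (13) with Lemma 4(ii), we obtain
$$h(\hat R,R^\circ)=o_P(n^{-1/2}),\qquad\inf M_n=\Psi_n+o_P(1/n).\tag{15}$$
For $v\in L_2(P)$, we have $R^\circ v^2=O_P(1)$ and $\max_i|v(X_i)|=O_P(\sqrt n)$. So (3) and Lemma 4(iii) give (10) for the weights placed on the clean sample. With $v=\psi_0$ and (14), this yields (9). For bounded $v$, moving the weights to the observed sample changes $\hat Rv$ by $O(\varepsilon+h^2)=o_P(n^{-1/2})$. ∎

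The space $\mathcal T$ consists of the scores that respect the linearized constraint. When it is the tangent space of the model, (9) and (10) say that both estimators are asymptotically efficient (van der Vaart, 1998, Section 25.3). We check this in the examples.

The form of ψ is classical (Bickel et al., 1993). What is new is that a fixed criterion produces it, with no condition on the spectrum of Σ or on the rate at which ψ can be approximated by the constraints. With the basic penalty, $O(n^{1/4})$ outliers have no first-order effect.

**Remark 6.** Apart from (12), assumption 3 only serves to make (11) of order $1/(n\tau_n)$ when $|\Delta|^2+h^2\le e_n$. If $\lambda(t)=1/\log(1/t)$ near 0, then $\tau_n\asymp n^{-1/2}\log n$. Theorem 5 then holds with any remainder $O_P(1)(|\Delta|+h+n^{-1/2})^{1+\kappa}$, $\kappa>0$.

### 2.3 Case of finite Fisher information

Suppose that
$$J=-P(mu^\top)\quad\text{for some }u\in L_2^0(P)^k.\tag{16}$$
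In the examples, $u$ is the ordinary score for θ. Put
$$\mathcal T_0=\{s\in L_2^0(P):P(sm)=0\},\qquad\tilde u=u-\Pi_{\mathcal T_0}u,\qquad\tilde I=P\tilde u\tilde u^\top.$$
Then $J$ is injective if and only if $\tilde I$ is nonsingular. If $\mathcal T_0$ is the nuisance tangent space, $\tilde u$ is the efficient score and $\tilde I$ is the efficient information.

**Theorem 7.** *Under (16) and the assumptions of Theorem 5, $\psi=\tilde I^{-1}\tilde u$. Moreover,*
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\tilde I^{-1}),\qquad2n\Big\{\inf_RM_n(\theta_0,R)-\inf_{\theta,R}M_n(\theta,R)\Big\}\Rightarrow\chi^2_k.$$

**Proof.** We have $\mathcal T=\mathcal T_0\oplus\operatorname{span}\tilde u$. The function $\psi_0$ is orthogonal to $\mathcal T_0$, and $P\psi_0\tilde u^\top$ is the identity matrix. This gives ψ and the first limit.

For the second, put $F(a)=\langle a,P_nm\rangle-\frac12P\langle a,m\rangle^2-\Omega(\|a\|)$. Let $a^0$ maximize $F$ on $\mathbb H$. Let $a^1$ maximize it subject to $J^*a=0$, that is, $P(\tilde u\langle a,m\rangle)=0$. Apply (15) twice, once with θ known. The difference of the two infima is $F(a^0)-F(a^1)+o_P(1/n)$.

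Choose $\alpha\in\mathbb H^k$ such that $v=\langle\alpha,m\rangle$ is close to $\tilde u$ in $L_2(P)$. Then $A=P\tilde uv^\top$ is invertible. Put $S=P_n\tilde u$ and $b=A^{-1}S$.

The gradient of $a\mapsto\Omega(\|a\|)$ is $2\lambda(t)$-Lipschitz on the ball of radius $t$. So for $a=o_P(1)$ and $b'=O_P(n^{-1/2})$,
$$F(a+b'^\top\alpha)=F(a)+b'^\top\langle\alpha,\nabla F(a)\rangle-\tfrac12P(b'^\top v)^2+o_P(1/n).$$

At $a^0$ the gradient vanishes. By Lemma 3(ii) with $g=m$, some $b'=-b+o_P(n^{-1/2})$ makes $a^0+b'^\top\alpha$ satisfy the restriction.

At $a^1$, Lemma 3 with $g=m+J\psi_0$ gives
$$\langle\alpha,\nabla F(a^1)\rangle=P_n\Pi_{\mathcal T}v+o_P(n^{-1/2})=A^\top\tilde I^{-1}S+o_P(n^{-1/2}),$$
and we take $b'=b$.

These two choices show that, up to $o_P(1/n)$,
$$S^\top\tilde I^{-1}S-\tfrac12P(b^\top v)^2\le F(a^0)-F(a^1)\le\tfrac12P(b^\top v)^2.$$
As $v\to\tilde u$, both bounds converge, as quadratic forms in $S$, to $\frac12S^\top\tilde I^{-1}S$. The central limit theorem ends the proof. ∎

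### 2.4 Robustness

We now allow any proportion of outliers.

**Theorem 8.** *Suppose that assumptions 1–3 of Theorem 5 hold, and that at most $n\varepsilon_n$ observations are replaced by arbitrary values, where $\varepsilon_n\in[0,1]$.*

(i) *We have*
$$\min(|\hat\theta-\theta_0|,1)=O_P\Big(n^{-1/2}+\big\{\varepsilon_n\Lambda'(\varepsilon_n\vee n^{-1/2})\big\}^{1/2}\Big).$$

(ii) *Let $\omega(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$. There is a penalty, depending only on ω, for which (9) holds on clean samples and*
$$|\hat\theta-\theta_0|=O_P\big(n^{-1/2}+\omega(\varepsilon_n)\big)\quad\text{whenever }\varepsilon_n\to0.$$

(iii) *If ψ is not essentially bounded, no estimator of any kind has both properties in (ii) with $\omega(\varepsilon)=\varepsilon$.*

**Proof.** (i) Write $\varepsilon=\varepsilon_n$. Inequalities (11) and (12) did not use assumption 4.

Suppose first that $\varepsilon\ge n^{-1/2}$. At $\theta_0$ with equal weights, the constraint has norm $O_P(\varepsilon)$, so the criterion is $O_P(\Lambda(\varepsilon))$. Hence $h^2(\hat R,P_n)=O_P(\Lambda(\varepsilon))$ and $\|\Gamma_n(\hat\theta,\hat R)\|=O_P(\varepsilon)$. Since $c\varepsilon^2\le\Lambda(\varepsilon)\le\varepsilon\Lambda'(\varepsilon)$, (12) gives the claim.

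Suppose next that $\varepsilon<n^{-1/2}$. The first case, applied with the fraction $n^{-1/2}$, gives
$$|\hat\Delta|^2+h^2(\hat R,P_n)=O_P(e_n),\qquad\|\Gamma_n(\hat\theta,\hat R)\|=O_P(n^{-1/2}).$$
At both $(\hat\theta,\hat R)$ and $(\theta^\circ,R^\circ)$, the right side of (11) is $O_P(e_n+\varepsilon)$ and the slope of Λ is $O_P(\tau_n)$. Therefore $L(\hat R)\le L(R^\circ)+O_P(1/n+\varepsilon\tau_n)$. By Lemma 4,
$$h^2(\hat R,R^\circ)=O_P(1/n+\varepsilon\tau_n).$$
Finally, $\hat\Delta=\hat R\psi_0+O_P(n^{-1/2})$ by (11), while $R^\circ\psi_0=O_P(n^{-1/2})$ and $\psi_0$ is bounded. The claim follows.

(ii) The function $\varepsilon/\omega(\varepsilon)$ tends to zero. By taking a concave majorant, we can choose $\lambda\le1$ with $\lambda(\varepsilon)\ge\varepsilon/\omega(\varepsilon)$ near 0. Then $\Lambda'(y)\ge y$, and so $\Lambda'(y)=y/\lambda(\Lambda'(y))\le y/\lambda(y)$. It follows that
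$$\varepsilon\Lambda'(\varepsilon\vee n^{-1/2})\le\omega(\varepsilon)\,(\varepsilon\vee n^{-1/2})$$
for small ε. Now apply (i) and Theorem 5.

(iii) This is the gross-error argument of Hampel (1974). Say that the coordinate $\psi_1$ is unbounded above, and let $H_M=P(\,\cdot\mid\psi_1>M)$. Replace each observation independently, with probability $n^{-1/2}$, by a draw from $H_M$. With probability tending to one, at most $2\sqrt n$ points are replaced.

The new observations have law $(1+s/\sqrt n)P$ with $s$ bounded. Let $T_n$ be any estimator satisfying (9) on clean samples. By Le Cam's third lemma,
$$\sqrt n(T_n-\theta_0)\Rightarrow N(H_M\psi,P\psi\psi^\top),$$
and $H_M\psi_1>M$. If $M$ increases slowly enough with $n$, then $\sqrt n|T_n-\theta_0|\to\infty$ in probability. ∎

For the basic penalty and $\varepsilon\ge n^{-1/2}$, the bound in (i) is of order $\varepsilon^{3/4}$.

### 2.5 Case of polynomial constraints

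Assumption 3 holds under elementary conditions when
$$\Gamma(\theta,R)=R^\ell q_\theta=\int q_\theta(x_1,\dots,x_\ell)\,dR(x_1)\cdots dR(x_\ell).$$
We may take $q_\theta$ symmetric in its arguments.

**Proposition 9.** *Assume that:*

1. *$q_\theta$ is bounded uniformly in θ, and $\Gamma(\theta_0,P)=0$;*
2. *near $\theta_0$, $\|q_\theta-q_{\theta_0}-\dot q\Delta\|\le H^2|\Delta|^2$ and $\|\dot q\|\le H$, where $H=\sum_jH_0(x_j)$ and $PH_0^2<\infty$.*

*Then assumption 1 and the expansion in assumption 3 of Theorem 5 hold, with $J=P^\ell\dot q$ and $m(x)=\ell P^{\ell-1}q_{\theta_0}(x,\cdot)$.*

*Moreover, let $P_t$ be a path that is differentiable in quadratic mean at $P$ with score $s$. If $\Gamma(\theta_0+t\Delta,P_t)=o(t)$, then $J\Delta+P(sm)=0$.*

**Proof.** The Lipschitz property follows from $\|Q^\ell-Q'^\ell\|_1\le\ell\|Q-Q'\|_1$.

Put $m_n(x)=\ell P_n^{\ell-1}q_{\theta_0}(x,\cdot)$. Hoeffding's decomposition, whose second-moment bounds are the same in Hilbert spaces, gives
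$$P_n^\ell\dot q=J+O_P(n^{-1/2}),\qquad P_n^\ell q_{\theta_0}=P_nm+O_P(1/n),\qquad P_n\|m_n-m\|^2=O_P(1/n).$$
Also $P_n^\ell H^2=O_P(1)$. Write $h=h(R,P_n)$ and $d_\theta=q_\theta-q_{\theta_0}$, and split $\Gamma(\theta,R)$ into three terms.

First, $P_n^\ell d_\theta=J\Delta+O_P(1)(|\Delta|n^{-1/2}+|\Delta|^2)$.

Second, $\|d_\theta\|\le C\min(1,H|\Delta|)$ and $h^2(R^\ell,P_n^\ell)\le\ell h^2$. So (3), applied on the product space, gives $(R^\ell-P_n^\ell)d_\theta=O_P(1)(|\Delta|h+h^2)$.

Third, expanding the product around $P_n$ and applying (3) to $m_n-m$,
$$R^\ell q_{\theta_0}=P_n^\ell q_{\theta_0}+(R-P_n)m_n+O(h^2)=Rm+O_P(1)(1/n+h^2).$$
The sum of the three terms is the required expansion.

For the last claim, take $\theta=\theta_0+t\Delta$. Then $P^\ell d_\theta=tJ\Delta+O(t^2)$ and $P_t^\ell q_{\theta_0}=tP(sm)+o(t)$. The cross term $(P_t^\ell-P^\ell)d_\theta$ is $O(t^2)$, by (3) written for densities. ∎

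The last claim gives (16) whenever the model has a score for θ. It also shows that every nuisance score lies in $\mathcal T_0$. To prove efficiency, it remains to show that the nuisance scores are dense in $\mathcal T_0$.

If Θ is compact and $q_\theta$ is continuous in θ, the uniform law of large numbers applies. Assumption 2 of Theorem 5 then says only that $\theta_0$ is the unique zero of $\Gamma(\cdot,P)$.

## 3 Applications

We take $\mathbb H=L_2(\gamma)$, where γ is a standard normal law. Complex functions are regarded as pairs of real ones. Any other fixed scale for γ gives the same limits. Put $\Phi(x)(\zeta)=e^{i\zeta\cdot x}$.

**Example 10 (center of symmetry).** Let $\Theta=\mathbb R$ and $q_\theta(x)(\zeta)=\sin(\zeta(x-\theta))$. The criterion is explicit, because
$$\|\Gamma(\theta,R)\|^2=\frac12\sum_{i,j}p_ip_j\Big\{e^{-(X_i-X_j)^2/2}-e^{-(X_i+X_j-2\theta)^2/2}\Big\}.$$
Let $P$ be any distribution symmetric about $\theta_0$, and let χ be the characteristic function of $X-\theta_0$. Proposition 9 applies with $J=-\zeta\chi(\zeta)\ne0$.

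The function $\|\Gamma(\theta,P)\|^2=\int\chi^2(\zeta)\sin^2(\zeta\Delta)\,d\gamma$ is continuous, is positive for $\Delta\neq0$, and has a positive limit at infinity. Also $\|\Gamma(\theta,P_n)-\Gamma(\theta,P)\|\le\|(P_n-P)\Phi\|$. So Theorem 5 applies.

By the definition of ψ, the variance $P\psi^2$ is the infimum of $Pf^2$ over $f=\langle a,m\rangle$ with $\langle a,J\rangle=-1$. This last condition reads $Pf'=1$.

Such functions are bounded with bounded derivative. By truncation of the Fourier integral, they approximate in $C^1$ norm every smooth compactly supported function that is odd about $\theta_0$. Taking the odd part of a function preserves $Pf'$ and does not increase $Pf^2$. Therefore $P\psi^2=1/I(P)$, where
$$I(P)=\sup_{f\in C_c^1}\frac{(Pf')^2}{Pf^2}\in(0,\infty]$$
is the Fisher information (Huber, 1981, Chapter 4). Thus
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,1/I(P))\quad\text{for every symmetric }P.$$
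This is the conclusion of Stone (1975), obtained without a vanishing window and with the robustness of Theorem 8.

**Example 11 (regression and independent components).** Let $Z_\theta(x)=(Z^1_\theta,\dots,Z^\ell_\theta)$ be one-to-one in $x$ and affine in θ, with a square-integrable slope. The model says that the blocks $Z^j_{\theta_0}(X)$ are independent, with unknown laws. Take the symmetrization of
$$q_\theta(x_1,\dots,x_\ell)(\zeta)=e^{i\zeta\cdot Z_\theta(x_1)}-\prod_je^{i\zeta_j\cdot Z_\theta^j(x_j)}.$$
Proposition 9 applies.

Let $Z=Z_{\theta_0}$, and let $\Pi_+$ be the projection on sums of functions of single blocks. A direct computation gives $m(\zeta)=e^{i\zeta\cdot Z}-\Pi_+e^{i\zeta\cdot Z}$. So $P(sm)=0$ means that $s-\Pi_+s$ is orthogonal to every $e^{i\zeta\cdot Z}$, that is, $s=\Pi_+s$. Bounded centered additive functions are scores of the paths $\prod_j(1+ts_j)P$. Hence $\mathcal T_0$ is the nuisance tangent space.

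It follows that $\hat\theta$ is efficient whenever Θ is compact, $\theta_0$ is identified, and the model is differentiable in quadratic mean in θ with nonsingular efficient information.

The choice $Z_\theta(y,w)=(y-\theta^\top w,w)$ gives linear regression with an unknown error law. If that law has finite Fisher information $I$ and $\operatorname{Cov}W$ is nonsingular, the limiting variance is $(I\operatorname{Cov}W)^{-1}$.

The choice $Z_\theta(x)=B_\theta x$, where $B_\theta$ has unit diagonal and off-diagonal entries θ, gives independent component analysis. The source scores are not estimated and need not be smooth.

**Example 12 (copulas with unknown margins).** Let $P$ have continuous margins $F=(F_1,\dots,F_d)$ and copula $C_{\theta_0}$. The pseudo-likelihood estimator is in general inefficient (Genest and Werker, 2002). Segers, van den Akker and Werker (2014) constructed efficient rank estimators for Gaussian copulas. Assume that:

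1. weak convergence of $C_\theta$ to $C_{\theta_0}$ implies $\theta\to\theta_0$, and $\theta\mapsto C_\theta\Phi$ is twice differentiable at $\theta_0$;
2. the copula densities $c_\theta$ are differentiable in quadratic mean at $\theta_0$, and the efficient information is nonsingular;
3. $\sqrt{c_{\theta_0}}$ has weak derivatives satisfying $\int(\partial_j\sqrt{c_{\theta_0}})^2\,du_{-j}\le C\{u_j(1-u_j)\}^{-2}$.

The last condition is the usual one for describing the tangent space (Bickel et al., 1993, Section 4.7).

Let $F^R$ be the vector of marginal distribution functions of $R$, and put
$$\Gamma(\theta,R)=\int\Phi(F^R(x))\,dR(x)-C_\theta\Phi.$$
The estimator depends only on the ranks. Assumption 1 of Theorem 5 holds because Φ is bounded and Lipschitz.

By Taylor's formula, Γ differs by $O(\|F^R-F\|_\infty^2)$ from the polynomial constraint with kernel
$$\Phi(F(x))+\sum_j\partial_j\Phi(F(x))\big(\mathbf 1\{x_j'\le x_j\}-F_j(x_j)\big)-C_\theta\Phi.$$
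The difference is $O_P(1)(h^2(R,P_n)+1/n)$ for reweightings, and $O(t^2)$ along differentiable paths. So all conclusions of Proposition 9 hold. Assumption 2 follows from the first condition, since $\Gamma(\theta,P_n)-\Gamma(\theta,P)$ does not depend on θ and tends to zero.

To identify $\mathcal T_0$, we may take uniform margins. For $s\in\mathcal T_0$, put $S_j(v)=P(s\mathbf 1\{U_j\le v\})$. This function belongs to the Sobolev space $H_0^1(0,1)$. The equation $P(sm)=0$ reads
$$\int\Big\{s\,\Phi+\sum_jS_j(u_j)\,\partial_j\Phi\Big\}c_{\theta_0}\,du=0.$$
By Fourier uniqueness, $sc_{\theta_0}=\sum_j\partial_j(S_jc_{\theta_0})$ as distributions. Hence $s=\sum_jA_jS_j$, where
$$A_jS=S'(u_j)+S(u_j)\,\partial_jc_{\theta_0}/c_{\theta_0}.$$
By the third condition and Hardy's inequality, $A_j$ is bounded from $H_0^1$ to $L_2(P)$. For $S_j\in C_c^\infty(0,1)$, the function $\sum_jA_jS_j$ is the score of the path with the same copula and margins $v+tS_j(v)$. Such $S_j$ are dense in $H_0^1$. So $\mathcal T_0$ is the nuisance tangent space, and $\hat\theta$ is efficient.

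**Example 13 (contamination models).** Let
$$P=(1-\pi)F_\beta+\pi G(\cdot-\mu),\qquad\theta=(\pi,\beta,\mu),\qquad0<\pi<1.$$
Here $F_\beta$ is a parametric law with a density, and $G$ has an unknown positive symmetric density. Assume that the characteristic function of $F_\beta$ has two derivatives in β, both bounded by a polynomial in ζ. Proposition 9 applies to
$$q_\theta(x)(\zeta)=\sin(\zeta(x-\mu))-(1-\pi)\int\sin(\zeta(y-\mu))\,dF_\beta(y).$$

If $s\in\mathcal T_0$, the signed measure $sP$ is symmetric about μ. So $sP=\pi\alpha\,G(\cdot-\mu)$, where α is symmetric about μ and has mean zero under $G(\cdot-\mu)$.

Perturb $G$ in the direction of $\alpha\mathbf 1\{|\alpha|\le M\}$, recentered. The score is $s\mathbf 1\{|\alpha|\le M\}$, plus a term that tends uniformly to zero as $M\to\infty$. These scores converge to $s$, so $\mathcal T_0$ is the nuisance tangent space. The estimator is thus efficient under the same conditions on Θ, identification and information as in Example 11.

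**Remark 14.** Parametric models correspond to $\Gamma(\theta,R)=(R-P_\theta)\Phi$. Then $\mathcal T_0=\{0\}$, and Theorem 7 gives the Cramér–Rao bound in any dimension.

## 4 The Basu–Lindsay approach

Could the same results be reached by smoothing at a fixed window? Let $k(x,y)$ be a Markov kernel density with respect to a σ-finite measure ν, and put $p_\theta^*(y)=\int k(x,y)p_\theta(x)\,dx$. For a real parameter, the kernel is transparent if
$$\int k(x,y)\,\partial_\theta\log p_\theta^*(y)\,d\nu(y)=c(\theta)\,\partial_\theta\log p_\theta(x)\quad\text{a.e.},\qquad c(\theta)\ne0.$$
Under this condition the estimators of Basu and Lindsay (1994) have the efficient influence function. They found such kernels for the normal, gamma and Poisson models. The next result shows that none exists for the simplest contamination model.

**Theorem 15.** *Let $f_0,f_1$ be normal densities with equal variances and different means, and let $p_\theta=(1-\theta)f_0+\theta f_1$. No kernel is transparent on any open subinterval of $(0,1)$.*

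**Proof.** Suppose that $k$ is transparent near $\theta_0$. Let $(X,Y)$ have density $p_{\theta_0}(x)k(x,y)$, and put
$$s=\frac{f_1-f_0}{p_{\theta_0}}(X),\qquad S=E(s\mid Y).$$
The variable $s$ is a bounded, strictly monotone function of $X$. It takes arbitrarily small values of each sign with positive probability.

Transparency at $\theta_0+t$ reads
$$(1+ts)\,E\Big(\frac S{1+tS}\,\Big|\,X\Big)=c(\theta_0+t)\,s.$$
Multiplying by $s$ and taking expectations shows that $c$ is analytic. Write $c(\theta_0+t)=\sum_jc_j(-t)^j$. Comparing coefficients gives $E(S^j(S-s)\mid X)=c_js$ for $j\ge1$. Hence
$$V_j:=E\big(S^j(S-s)^2\mid X\big)=c_{j+1}s-c_js^2.$$
As $V_2$ and $V_4$ are nonnegative, we get $c_3=c_5=0$. The bound $|V_3|\le\|s\|_\infty V_2$ then forces $c_4=0$. So $V_4=0$, and $S\in\{0,s\}$ almost surely.

Given $Y$, the variable $X$ has a density, so the event $S=s$ has probability zero. Thus $S=0$ and $c(\theta_0)=0$, a contradiction. ∎

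The estimator (2) is efficient in this model, by Remark 14.

## 5 Concluding remarks and comments

- To apply the method, one only has to write the model as a smooth constraint. The operators $J$ and Σ, the tangent space and the efficient score occur in the proofs but not in the computation.
- The divergence φ, the penalty and the scale of γ remain to be chosen. They are fixed and do not affect the limit law, but they will matter in finite samples. We have not carried out a simulation study.
- For linear constraints the minimization over $R$ is convex. For nonlinear constraints, and over θ, it need not be. The theorems concern global near-minimizers.
- The results are asymptotic at each fixed $P$. Unbounded constraints are not covered, and neither are models whose definition involves an unknown regression function. Some restriction is necessary, since in general the information bound cannot be attained (Ritov and Bickel, 1990).
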